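# Singular points of generalized jackknife boundary kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized jackknife of two symmetric kernels, each cut off at the endpoint of the design, gives a second-order boundary kernel. We ask whether $p$ symmetric kernels give a boundary kernel of order $p$ in the same way. The kernels are assumed to form a Chebyshev system on the positive half of their support, as do the uniform, Epanechnikov, biweight, … kernels, or Gaussian kernels with different bandwidths. For every such system the construction fails at exactly $\lfloor (p+1)/4\rfloor$ distances from the endpoint. These are simple poles of the jackknife coefficients, and they interlace with exactly $\lfloor (p+2)/4\rfloor$ distances at which the leading bias vanishes. For $p\ge3$, compactly supported kernels and an equally spaced design, the integrated variance is infinite and the mean square error averaged over the design is at least of order $n^{-1/2}$. A Chebyshev system of $p+1$ kernels, however, gives order $p$ at every distance. For polynomial kernels the extra kernel restores the interior rate of convergence, and we determine which interior kernels can be reached continuously.

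*AMS classification:* Primary 62G08; secondary 62G20, 15B48

*Keywords:* Boundary; Chebyshev system; Convergence rate; Higher-order kernel; Total positivity

## 1. Introduction

Suppose that we observe

$$y_i=m(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,$$

where the errors are independent with mean zero and variance $\sigma^2>0$, and $m\in C^p[0,1]$ for an integer $p\ge2$. The estimator of Priestley and Chao (1972) with bandwidth $h$ is

$$\hat m(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-t_i}h\Big)y_i. \tag{1.1}$$

If $K$ is supported on $[-1,1]$ and $q=t/h<1$, only the part of $K$ on $[-1,q]$ meets the data, and the moment conditions that control the bias are lost.

Cha and Schucany (1998) restored these conditions for $p=2$. They cut and normalized the uniform and Epanechnikov kernels and took the generalized jackknife of the two, obtaining

$$K_q^*(z)=\frac{3(1+q^2)-6z^2}{(1+q)^3},\qquad -1\le z\le q. \tag{1.2}$$

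Unlike most boundary kernels, (1.2) is an even function of $z$, so the weight of an observation depends only on its distance from $t$. It is defined for every $q$ and tends to the Epanechnikov kernel as $q\to1$. In closing, they remark that the method extends to higher orders at the price of tedious determinants, although they do not recommend this.

Our purpose is to find out whether those determinants can vanish, and hence how many symmetric kernels a boundary correction of order $p$ needs. For kernels that form a Chebyshev system, the answer depends on $p$ alone. With $p$ kernels there are exactly $\lfloor(p+1)/4\rfloor$ values of $q$ at which no combination has order $p$. Thus $p$ kernels suffice only when $p=2$. With $p+1$ kernels there are no such values.

Section 2 states the assumptions and reviews the interior problem. Section 3 counts the singular points and shows how to remove them. Orders three and four are worked out in Section 4, and Section 5 gives the consequences for mean square error. Some remarks on the scope of the results are made in Section 6.

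## 2. Nonboundary jackknife estimators

Let $b=1$ or $b=\infty$. Let $K_1,\dots,K_N$ be symmetric, continuous on $(-b,b)$ and zero outside $[-b,b]$, with $\int(1+|z|^p)|K_j(z)|\,dz<\infty$. Write $\mathcal K$ for their linear span and $\gamma=(K_1,\dots,K_N)^T$. Our assumption is that they form a Chebyshev system on $(0,b)$:

**(C)** No nontrivial linear combination of $K_1,\dots,K_N$ has $N$ distinct zeros in $(0,b)$.

Under (C), $\det[K_j(z_l)]$ has one sign for $0<z_1<\dots<z_N<b$. Changing the sign of one kernel if necessary, we take it to be positive.

Three standard facts will be used (Karlin and Studden, 1966; Karlin, 1968).

**(F1)** The determinant $\det[z_l^{\nu_i}]$ is positive for increasing positive points $z_l$ and increasing real exponents $\nu_i$. In particular, distinct powers form a Chebyshev system on $(0,\infty)$.

**(F2)** Whenever the integrals on the left converge absolutely,

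$$\det\Big[\int_0^b\phi_iK_j\Big]=\int_{0<z_1<\dots<z_N<b}\det[\phi_i(z_l)]\det[K_j(z_l)]\,dz .$$

**(F3)** A piecewise continuous function $g$ that is not zero almost everywhere, and is orthogonal to a Chebyshev system of $N$ functions on an open interval, changes sign at least $N$ times there.

To see (F3) on an open interval, note that a determinant gives a combination $u$ that changes sign at any $N-1$ prescribed points. Let the points that are not needed tend to an end of the interval, and normalize the coefficients. If $g$ had fewer than $N$ sign changes, this would give $u\ne0$ with $gu\ge0$, and so $\int gu>0$.

By (F1), condition (C) holds for each of the following families.

1. The kernels $(1-z^2)^{\nu_j}$ with distinct $\nu_j\ge0$. These include the uniform, Epanechnikov, biweight and triweight kernels.
2. The functions $z^{2j-2}K(z)$, $j=1,\dots,N$, where $K>0$ on $(0,b)$. For Gaussian $K$ their span is that of the first $N$ kernels of Wand and Schucany (1990).
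3. Gaussian kernels with $N$ distinct bandwidths.

In the interior the jackknife presents no difficulty. The odd moments vanish by symmetry, and by (F1) and (F2) the equations for the even moments have a unique solution when $N=\lceil p/2\rceil$. This is the construction of Schucany and Sommers (1977); see also Jones and Foster (1993) and Ascoli (2018).

## 3. Boundary jackknife estimators

Gasser and Müller (1979) multiplied the cut kernel by a polynomial. Gasser et al. (1985), Müller (1991) and Müller and Wang (1994) obtained polynomial boundary kernels of arbitrary order, and local polynomial fitting produces such kernels automatically (Hastie and Loader, 1993). These methods use odd as well as even functions of $z$, and their solvability rests on a positive definite Gram matrix. Mynbaev and Martins-Filho (2019) reach high orders in density estimation by extending the density across the endpoint.

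Combinations of symmetric kernels go back to Rice (1984), who used two bandwidths. Jones (1993) placed this and several other second-order corrections within the generalized jackknife of Gray and Schucany (1972), and Cheng (2006) studied the choice of the bandwidth ratio. Berry and Sauer (2017) combined two cut-and-normalized Gaussian estimators on a manifold with boundary. Together with Cha and Schucany (1998), these are the closest results known to us, and they concern $p=2$.

For higher orders the determinant is a bimoment determinant, of the kind that defines biorthogonal polynomials. On a half-line, which is our case $q=0$, its nonvanishing is classical (see, e.g., Claeys and Romano, 2014). We know of no earlier count of its zeros for $q>0$. Our tools are the theory of sign-regular matrices (Gantmacher and Krein, 2002) and the counting of sign changes, which Gasser et al. (1985) also applied to kernels.

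### 3.1. Moments of the cut kernels

We treat the left endpoint; the right one is its mirror image. For $K\in\mathcal K$ and $0\le q\le b$, let

$$\mu_i(K;q)=\int_{-b}^q(-z)^iK(z)\,dz=\int_{-q}^bz^iK(z)\,dz .$$

We say that $K$ has *order $p$ at $q$* if

$$\mu_0(K;q)=1,\qquad \mu_1(K;q)=\dots=\mu_{p-1}(K;q)=0. \tag{3.1}$$

We do not require $\mu_p\neq0$. An *interior kernel* of order $p$ satisfies (3.1) at $q=b$. Normalizing the cut kernels only rescales them, so it has no effect on (3.1) and will be omitted.

For $N=p$, define

$$D_r(q)=\det\big[\mu_{r+i-1}(K_j;q)\big]_{i,j=1}^p,\qquad r=0,1 .$$

If $D_0(q)\ne0$, then (3.1) has a unique solution $K_q^*\in\mathcal K$, the generalized jackknife kernel. By Cramer's rule, the constant in its leading bias term $h^pm^{(p)}(t)B_p(q)/p!$ is

$$B_p(q)=\mu_p(K_q^*;q)=(-1)^{p-1}D_1(q)/D_0(q).$$

A zero of $D_0$ in $[0,b)$ will be called a *singular point*.

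The two values of $r$ can be handled together. Put

$$v(z)=(z^r,\dots,z^{r+p-1})^T,\qquad \bar v(z)=\tfrac12\{v(z)+v(-z)\}.$$

For a polynomial $f=a^Tv$, write $\bar f=a^T\bar v$ for its even part. Let $d$ be the number of even exponents in $v$, so that $d=\lceil p/2\rceil$ for $r=0$ and $d=\lfloor p/2\rfloor$ for $r=1$. By symmetry of the kernels, the $p\times N$ matrix of moments is

$$M(q)=2L(q)+R(q),\qquad L(q)=\int_0^q\bar v\gamma^Tdz,\qquad R(q)=\int_q^bv\gamma^Tdz .$$

It is useful to replace the factor 2 by a real parameter $s\ne0$. For $K=c^T\gamma$,

$$a^T(sL+R)c=\int_0^bg_fK\,dz,\qquad g_f=\begin{cases}s\bar f&\text{on }(0,q),\\ f&\text{on }(q,b).\end{cases} \tag{3.2}$$

The first lemma controls the signs of $g_f$. Let $\delta_k=(-1)^{k(k-1)/2+rk}$.

**Lemma 1.** *Let $0\le k\le d$, $0<\alpha_1<\dots<\alpha_k$ and $0<\beta_1<\dots<\beta_{p-k}$. Then*

$$\delta_k\det[\bar v(\alpha_1),\dots,\bar v(\alpha_k),v(\beta_1),\dots,v(\beta_{p-k})]>0. \tag{3.3}$$

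*This has two consequences.*

*(a) If $\bar f\not\equiv0$, then $\bar f$ has at most $d-1$ positive zeros, and the numbers of distinct positive zeros of $\bar f$ and of $f$ add up to at most $p-1$.*

*(b) Let $k\le d-1$, and let $\alpha_1<\dots<\alpha_k$ and $\beta_1<\dots<\beta_{p-1-k}$ be positive. Up to a factor, there is exactly one nonzero $f=a^Tv$ with $\bar f(\alpha_i)=f(\beta_j)=0$ for all $i,j$. It can be scaled so that, for $z>0$,*

$$\operatorname{sgn}f(z)=\operatorname{sgn}\prod_j(\beta_j-z),\qquad \operatorname{sgn}\bar f(z)=(-1)^r\operatorname{sgn}\prod_i(\alpha_i-z). \tag{3.4}$$

*If $r=0$, then also $f(0)>0$.*

**Proof.** Take the Laplace expansion of (3.3) along its first $k$ columns. Only sets $I$ of $k$ even exponents contribute. The exponent $i$ occupies row $i-r+1$, so the sign attached to $I$ is

$$(-1)^{\sum_{i\in I}(i-r+1)+k(k+1)/2}=\delta_k ,$$

whatever $I$ may be. Both minors in each term are positive by (F1). This proves (3.3).

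Part (a) follows from (F1) and (3.3). For (b), take

$$f(z)=\delta_k\det[\bar v(\alpha_1),\dots,\bar v(\alpha_k),v(z),v(\beta_1),\dots,v(\beta_{p-1-k})].$$

Replacing $v(z)$ by $\bar v(z)$ gives $\bar f(z)$. Sort the columns and apply (3.3) with $k$ and with $k+1$. Since $\delta_k\delta_{k+1}=(-1)^{k+r}$, we obtain (3.4). The $p-1$ fixed columns are therefore independent, which gives uniqueness.

If $r=0$, then $v(0)$ is the first unit vector. Hence $\pm f(0)$ is a determinant of the form (3.3) for the exponents $1,\dots,p-1$, of which $d-1\ge k$ are even. So $f(0)\ne0$, and it is positive by continuity. ∎

The next two lemmas describe the null vectors of $sL+R$. In both, (C) holds, $0<q<b$ and $s\ne0$.

**Lemma 2.** *Let $N\ge p$, $a\ne0$ and $a^T(sL+R)=0$, and put $f=a^Tv$. Then $N=p$ and $s\bar f(q)f(q)<0$. If $r=0$, then $f(0)f(q)>0$.*

**Proof.** By (3.2) and (F3), $g_f$ has at least $N\ge p$ sign changes. If $\bar f\equiv0$, it has at most $p-1$ by (F1). So $\bar f\not\equiv0$.

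A sign change of $g_f$ occurs at a zero of $\bar f$ in $(0,q)$, at a zero of $f$ in $(q,b)$, or at $q$. By Lemma 1(a) there are at most $p-1$ points of the first two kinds. Hence $N=p$, there are exactly $p-1$ such points, and $g_f$ changes sign at $q$.

Lemma 1(a) allows no further positive zeros, so $\bar f(q)f(q)\ne0$, and the sign change at $q$ gives $s\bar f(q)f(q)<0$. Finally, $f$ is a multiple of the polynomial in Lemma 1(b) with every $\beta_j>q$. This gives the last assertion. ∎

**Lemma 3.** *Let $N=p$, $c\ne0$ and $(sL+R)c=0$, and put $K=c^T\gamma$. Then $K$ has exactly $p-1$ zeros in $(0,b)$, each of them a sign change, and $K(q)\ne0$. The number $k$ of zeros in $(0,q)$ satisfies $k\le d-1$ and $s(-1)^{k+r}<0$.*

**Proof.** Let $K$ have $k$ sign changes in $(0,q)$ and $l$ in $(q,b)$. By (C), $k+l\le p-1$. The rows with odd exponents say that $K$ is orthogonal on $(q,b)$ to $p-d$ distinct powers. Thus $l\ge p-d$ and $k\le d-1$.

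Suppose that $k+l\le p-2$, so that $k\le d-2$. In Lemma 1(b), take the $k$ sign changes on the left as the $\alpha$'s. As the $\beta$'s, take the $l$ sign changes on the right together with $p-1-k-l\ge1$ further points of $(0,q)$. Then $g_fK$ keeps one sign on $(0,q)$ and one sign on $(q,b)$.

Now remove one of the further $\beta$'s and add an $\alpha$ larger than $q$. By (3.4), this leaves the sign of $g_f$ unchanged on $(0,q)$ and reverses it on $(q,b)$. For one of the two polynomials, $g_fK$ therefore keeps one sign on all of $(0,b)$. It has finitely many zeros, so its integral is not zero. This contradicts (3.2).

Hence $k+l=p-1$, and by (C) there are no other zeros. In particular $K(q)\neq0$. Apply Lemma 1(b) with exactly these zeros. Then $f(q)>0$, and $\bar f(q)$ has the sign $(-1)^{k+r}$. Since $\int g_fK=0$, the function $g_f$ must change sign at $q$. Thus $s(-1)^{k+r}<0$. ∎

### 3.2. Counting the singular points

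The count comes from a factorization of the determinant into monotone factors.

**Proposition 1.** *Let $N=p$ and assume (C). Then $\det R(q)>0$ on $[0,b)$, and for $0<q<b$ and all real $s$,*

$$\det\{sL(q)+R(q)\}=\det R(q)\prod_{k=1}^d\big\{1+(-1)^{k-1+r}s\,\rho_k(q)\big\}. \tag{3.5}$$

*Here $\rho_1(q)>\dots>\rho_d(q)>0$. Each $\rho_k$ has a continuous positive derivative, and increases from $0$ to $\infty$ as $q$ goes from $0$ to $b$.*

**Proof.** Positivity of $\det R$ follows from (F1) and (F2). The rows of $LR^{-1}$ with odd exponents are zero. Hence

$$\det(sL+R)=\det R\,\det(I_d+sT),$$

where $T$ is the principal submatrix of $LR^{-1}$ on the even exponents.

*Step 1: the eigenvalues of $T$.* Let $I$ and $J$ be sets of $k$ even exponents. The minor of $T$ with rows $I$ and columns $J$ equals $\det\tilde R/\det R$, where $\tilde R$ is $R$ with its rows $J$ replaced, in order, by the rows $I$ of $L$. Moving these rows to the top multiplies the determinant by $\delta_k$, as in Lemma 1.

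The resulting determinant has the form (F2). Its functions $\phi$ are $z^i1_{(0,q)}(z)$ for $i\in I$, followed by $z^i1_{(q,b)}(z)$ for the exponents $i\notin J$. Their determinant vanishes unless exactly $k$ of the points lie below $q$. In that case it is a product of two determinants of the form (F1). So every minor of $T$ of order $k$ is nonzero with the sign $\delta_k$.

We now use the Gantmacher–Krein theorem (see also Ando, 1987). It states that a square matrix whose minors of order $k$ are all nonzero with a common sign $\delta_k$, for each $k$, has real eigenvalues with $|\lambda_1|>\dots>|\lambda_d|>0$ and $\operatorname{sgn}\lambda_k=\delta_k/\delta_{k-1}$. Here $\delta_k/\delta_{k-1}=(-1)^{k-1+r}$, which proves (3.5) with $\rho_k=|\lambda_k|$.

The eigenvalues are simple and $T$ is $C^1$ in $q$, so each $\rho_k$ is $C^1$. As $q\to0$, $L\to0$ and $R\to R(0)$. Thus $T\to0$ and $\rho_k\to0$.

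*Step 2: monotonicity.* Fix $q$ and $k$, and put $s=-1/\lambda_k(q)$. This is a simple root of (3.5), so the adjugate of $sL+R$ is not zero. It therefore equals $ca^T$, where $c$ and $a$ are nonzero right and left null vectors. With $f=a^Tv$ and $K=c^T\gamma$, Jacobi's formula gives

$$\frac{\partial}{\partial q}\det(sL+R)=a^T\{s\bar v(q)-v(q)\}\gamma(q)^Tc=\{s\bar f(q)-f(q)\}K(q), \tag{3.6}$$

the derivative being taken with $s$ fixed. The first factor is nonzero by Lemma 2, and the second by Lemma 3. By (3.5), the same derivative is a multiple of $\rho_k'(q)$. Hence $\rho_k'$ never vanishes. Since $\rho_k>0$ and $\rho_k(0+)=0$, the derivative is positive.

*Step 3: the limit at $b$.* Suppose that $\rho_k$ is bounded. Then $s(q)=-1/\lambda_k(q)$ has a finite nonzero limit as $q\to b$. Choose $q_j\to b$ and unit null vectors $c_j$ of $s(q_j)L(q_j)+R(q_j)$ that converge to some $c$. Since $R(q_j)\to0$, we get $L(b)c=0$.

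Thus $c^T\gamma$ is orthogonal on $(0,b)$ to $d$ distinct powers. By (F3) it takes strictly alternating signs at some $d+1$ points. For large $j$ these points lie below $q_j$, and $c_j^T\gamma$ alternates at them too. It then has $d$ zeros in $(0,q_j)$, contrary to Lemma 3. ∎

**Theorem 1.** *Let $N=p\ge2$ and assume (C).*

*(a) There are exactly $\lfloor(p+1)/4\rfloor$ singular points. They are positive, and they are simple zeros of $D_0$. At a singular point $q_0$ no member of $\mathcal K$ has order $p$. As $q\to q_0$, the coefficient vector of $K_q^*$, multiplied by $q-q_0$, has a nonzero limit.*

*(b) The bias constant $B_p$ has exactly $\lfloor(p+2)/4\rfloor$ zeros in $[0,b)$, all positive and simple. It has a simple pole at each singular point. Its zeros and poles alternate, beginning with a zero.*

**Proof.** We have $D_r(0)=\det R(0)>0$. Put $s=2$ in (3.5). The $k$th factor can vanish only when $k+r$ is even. It then vanishes exactly once, where $\rho_k=\frac12$, and its derivative there is nonzero. Different factors vanish at different points.

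So $D_0$ has $\lfloor d/2\rfloor$ zeros with $d=\lceil p/2\rceil$, and $D_1$ has $\lceil d/2\rceil$ zeros with $d=\lfloor p/2\rfloor$. These numbers are $\lfloor(p+1)/4\rfloor$ and $\lfloor(p+2)/4\rfloor$, and all the zeros are simple.

Now let $r=0$ and $D_0(q_0)=0$. Write $\operatorname{adj}M(q_0)=ca^T$, with $f$ and $K$ as in (3.6). By Lemma 2 we may scale $a$ so that

$$f(0)>0,\qquad f(q_0)>0,\qquad \bar f(q_0)<0 .$$

The equations (3.1) read $M(q)x=e_1$, where $e_1$ is the first unit vector. They have no solution at $q_0$, because $a^TM(q_0)=0$ while $a^Te_1=f(0)\ne0$. Near $q_0$ the solution is $\operatorname{adj}M(q)e_1/D_0(q)$, and its numerator tends to $f(0)c\neq0$. This proves (a).

For (b) we show that

$$D_1(q_0)D_0'(q_0)>0. \tag{3.7}$$

By (3.6), $D_0'(q_0)$ has the sign of $-K(q_0)$. The cofactors of the first row of $M(q_0)$ are the entries of $f(0)c$, so

$$D_1(q_0)=(-1)^{p-1}f(0)\,\mu_p(K;q_0).$$

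By Lemma 3, $K$ has an odd number $k\le\lceil p/2\rceil-1$ of zeros $\alpha_i$ in $(0,q_0)$, and $l=p-1-k$ zeros $\beta_j$ in $(q_0,b)$.

We choose a polynomial $\tilde f$ in the span of $z,\dots,z^p$. If $k\le\lfloor p/2\rfloor-1$, take it from Lemma 1(b) with $r=1$ and these zeros. Since $k$ is odd, both $\tilde f$ and its even part are positive at $q_0$. Otherwise $k=l=(p-1)/2$, and we take $\tilde f(z)=z\prod_j(\beta_j^2-z^2)$, whose even part is zero.

In both cases, with $s=2$, the product $g_{\tilde f}K$ has the sign of $K(q_0)$ wherever it is nonzero. Its integral thus has that sign. The integral equals $\tilde a_p\,\mu_p(K;q_0)$, where $\tilde a_p$ is the coefficient of $z^p$ in $\tilde f$, because the lower moments of $K$ vanish. So $\tilde a_p\ne0$, and its sign is that of $\tilde f$ at infinity, namely $(-1)^l=(-1)^p$. It follows that $D_1(q_0)$ has the sign of $-K(q_0)$, which proves (3.7).

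The ratio $D_1/D_0$ is positive at $0$. By (3.7) it tends to $-\infty$ on the left of each singular point and to $+\infty$ on the right. It therefore has an odd number of zeros before the first singular point, and an odd number between any two consecutive ones. The total number of zeros exceeds the number of singular points by at most one. So each of these intervals holds exactly one zero, and any remaining zero comes last. ∎

### 3.3. One more kernel

**Theorem 2.** *Assume (C) and let $p\ge2$. Then $\mathcal K$ contains a kernel of order $p$ at every $q\in[0,b)$ if and only if $N\ge p+1$ or $N=p=2$. In these cases its coefficients can be chosen continuous on $[0,b)$.*

**Proof.** Take $r=0$. A kernel of order $p$ at $q=0$ is orthogonal on $(0,b)$ to $z,\dots,z^{p-1}$. By (F3) and (C), this requires $N\ge p$. The case $N=p$ is settled by Theorem 1.

Let $N\ge p+1$. Then $M(q)$ has rank $p$, by Lemma 2 if $q>0$, and by (F1) and (F3) if $q=0$. The vector $M^T(MM^T)^{-1}e_1$ is a continuous solution of (3.1). ∎

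It remains to join the boundary kernels to an interior kernel, as (1.2) does. We do this for polynomial kernels. Write $\ell=\lfloor p/2\rfloor$.

**Theorem 3.** *Let $b=1$ and $N\ge p+1$, and let $\mathcal K$ consist of the even polynomials of degree at most $2N-2$. Let $H\in\mathcal K$ be an interior kernel of order $p$. The following are equivalent.*

*(i) There is a continuous family $H_q\in\mathcal K$, $0\le q\le1$, such that $H_q$ has order $p$ at $q$ and $H_1=H$.*

*(ii) The polynomial $(1-z^2)^\ell$ divides $H$.*

*Exactly one interior kernel of order $p$ that is an even polynomial of degree at most $2p-2$ satisfies (ii). It is the limit, as $q\to1$, of the jackknife of the $p$ kernels $(1-z^2)^{j-1}$, $j=1,\dots,p$.*

**Proof.** Write $K(z)=P(z^2)$. For $q<1$, the odd moment conditions say that $P$ is orthogonal on $[q^2,1]$ to the polynomials of degree less than $\ell$. By Rodrigues' formula and integration by parts, they are equivalent to

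$$\int_0^1P^{(i)}\{q^2+(1-q^2)u\}\,u^i(1-u)^i\,du=0,\qquad i=0,\dots,\ell-1. \tag{3.8}$$

Replace the odd rows of $M(q)$ by these functionals, and call the result $\tilde M(q)$. It is continuous on $[0,1]$. For $q<1$ it has rank $p$, and $\tilde M(q)c=e_1$ is equivalent to (3.1). At $q=1$, (3.8) says that $(1-z^2)^\ell$ divides $K$. Letting $q\to1$ shows that (i) implies (ii).

Suppose that $K$ has degree at most $2p-2$ and is annihilated by $\tilde M(1)$. Then $K=(1-z^2)^\ell S$, where $S$ is even of degree at most $2\lceil p/2\rceil-2$. The even moment conditions give $\int_{-1}^1(1-z^2)^\ell S^2=0$, so $K=0$. Thus $\tilde M(1)$ is invertible on these $p$ kernels. This proves the last two assertions and shows that $\tilde M(1)$ has rank $p$.

If (ii) holds and $c_H$ is the coefficient vector of $H$, then

$$c(q)=c_H+\tilde M^T(\tilde M\tilde M^T)^{-1}(e_1-\tilde Mc_H) \tag{3.9}$$

defines a family as in (i). ∎

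For even $p$, the limit in Theorem 3 is the smooth kernel of Müller (1984) with smoothness index $p/2$. It is the Epanechnikov kernel when $p=2$. The optimal kernel of even order $p$ of Gasser et al. (1985) has degree $p$. To satisfy (ii) it would have to be a multiple of $(1-z^2)^{p/2}$, whose second moment is not zero. Hence for even $p\ge4$, no family of even polynomials of bounded degree can be linked continuously to the optimal kernel.

## 4. Boundary kernels of orders three and four

We now add the biweight and triweight kernels to the pair used in (1.2), so that $K_j=(1-z^2)^{j-1}$. Put $\xi=(1-q)/(1+q)$. The calculation in part (1) of the Appendix shows that, up to factors that do not vanish on $[0,1]$, $D_0$ equals

$$\xi\quad(p=2),\qquad \xi(3-35\xi^2)\quad(p=3),\qquad \xi^4(21\xi^2-5)\quad(p=4).$$

For $p=4$ the bias constant is

$$B_4(q)=\Big(\frac{1+q}2\Big)^4\,\frac{693\xi^6-495\xi^4+63\xi^2-5}{33(5-21\xi^2)} .$$

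Table 1 lists the zeros and poles. The zero for $p=2$ accounts for the minimum near $q=0.4$ in the efficacy curve of Cha and Schucany (1998).

**Table 1.** Zeros of the bias constant and singular points for $K_j=(1-z^2)^{j-1}$

| $p$ | Zero of $B_p$ | Singular point |
|---|---|---|
| 2 | $(3-\sqrt5)/2\approx0.382$ | none |
| 3 | $(5-\sqrt{21})/2\approx0.209$ | $(19-\sqrt{105})/16\approx0.547$ |
| 4 | $\approx0.136$ | $(13-\sqrt{105})/8\approx0.344$ |

Thus no combination of the uniform, Epanechnikov, biweight and triweight kernels has order four at about one third of a bandwidth from the endpoint. Adding $(1-z^2)^4$ removes the difficulty, and (3.9) links the resulting kernels to $\frac{105}{64}(1-z^2)^2(1-3z^2)$.

At these orders, choosing the last kernel outside the Chebyshev family does not help. The following is proved in part (2) of the Appendix.

**Proposition 2.** *Let $p=3$ or $4$ and $K_j=(1-z^2)^{j-1}$ for $j<p$. For every continuous symmetric function $K_p$ on $[-1,1]$, the determinant $D_0$ vanishes somewhere in $[0,1)$.*

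## 5. Mean square error comparison

Since there are only finitely many singular points, one might hope to ignore them. They are, however, enough to spoil the global rate of convergence.

Let $b=1$ and $h\le\frac14$. On $[h,1-h]$, use (1.1) with a fixed interior kernel $H$ that is continuous on $(-1,1)$. For $t<h$, use a boundary kernel with $q=t/h$, and use its mirror image for $t>1-h$. Where the estimator is undefined, its variance is counted as infinite.

**Theorem 4.** *(a) Let $N=p\ge3$, assume (C), and use $K_q^*$ in the boundary. There are constants $C>0$ and $n_0$, depending only on the kernels, such that for every $m$ and whenever $nh\ge n_0$,*

$$\int_0^h\operatorname{var}\hat m(t)\,dt=\infty,\qquad \max_i\operatorname{var}\hat m(t_i)\ge C\sigma^2nh,$$

*and*

$$\frac1n\sum_{i=1}^n\operatorname{mse}\hat m(t_i)\ge C\sigma^2\Big(h+\frac1{nh}\Big)\ge2C\sigma^2n^{-1/2}.$$

*(b) Use a family $H_q$ from Theorem 3, with $H_1=H$. If $m\in C^p[0,1]$, $h\to0$ and $nh\to\infty$, then*

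$$\sup_{0\le t\le1}\operatorname{mse}\hat m(t)=O\Big(h^{2p}+\frac1{nh}\Big).$$

*This is $O(n^{-2p/(2p+1)})$ when $h$ is of order $n^{-1/(2p+1)}$.*

**Proof.** (a) Let $c(q)$ be the coefficient vector of $K_q^*$. In the variance, keep only the observations with $z_i=(t_i-t)/h\in[\frac14,\frac34]$. This gives

$$\operatorname{var}\hat m(t)\ge\frac{\sigma^2}{nh}\,c(q)^TG_n\,c(q),\qquad G_n=\frac1{nh}\sum_{z_i\in[1/4,3/4]}\gamma(z_i)\gamma(z_i)^T .$$

As $nh\to\infty$, $G_n$ tends to $\int_{1/4}^{3/4}\gamma\gamma^T$, uniformly for $t\in[0,h]$. The limit is positive definite by (C). By Theorem 1(a) there is a singular point $q_0$, and for $q$ in a fixed neighborhood of it and $nh$ large,

$$\operatorname{var}\hat m(t)\ge\frac{C_1\sigma^2}{nh\,(q-q_0)^2}.$$

The right side is not integrable. Moreover, some design point has $|t_i/h-q_0|\le1/(nh)$, and its variance is at least $C_1\sigma^2nh$. That point contributes at least $C_1\sigma^2h$ to the average. The design points in $[h,1-h]$ number at least $n/2-1$, and the same Riemann sum argument shows that each has variance at least $C_2\sigma^2/(nh)$.

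(b) The coefficients of $H_q$ are bounded on $[0,1]$, so the variance is $O(1/(nh))$ uniformly in $t$. The functions $z\mapsto H_q(z)m(t-zh)$ on $[-1,q]$ are uniformly bounded and of uniformly bounded variation. Replacing the sum in $E\hat m(t)$ by an integral therefore costs $O(1/(nh))$. By (3.1) and Taylor's theorem, the integral is $m(t)+O(h^p)$. ∎

For comparison, the second-order kernel (1.2) attains $n^{-4/5}$. Raising the order with the minimal number of kernels thus makes the rate worse, while one further polynomial kernel makes it better.

## 6. Conclusions

Among Chebyshev systems of symmetric kernels, second order is exceptional. It is the only order $p\ge2$ for which $p$ kernels can be jackknifed throughout the boundary. At higher orders a change of kernels can move the singular points, but cannot alter their number. One additional kernel always removes them.

Some assumption on the kernels is needed. Part (3) of the Appendix constructs three symmetric functions, necessarily violating (C), that give order three at every $q\in[0,1)$. Condition (C) also excludes a compactly supported kernel used at several bandwidths, since the narrower copies vanish on an interval.

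Theorem 4(b) concerns rates only. We have not shown that the repaired kernels have competitive constants, and local polynomial fitting remains the simpler route to high order when the weights need not be symmetric.

## Appendix

**(1) Calculations for Section 4.** Put $z=\frac12(1+q)(u-\xi)$, which maps $u\in[-1,1]$ onto $[-1,q]$, and write $K(z)=\phi(u)/(1+q)$. Even polynomials in $z$ are polynomials in $w=u^2-2\xi u$.

Let $P_i$ be the Legendre polynomials. Define $\Lambda_i(\phi)=E\phi^{(i)}(U_i)$, where $U_i$ has density proportional to $(1-u^2)^i$ on $[-1,1]$. Rodrigues' formula gives $\frac12\int_{-1}^1P_i\phi=\Lambda_i(\phi)/(2i+1)!!$. Hence (3.1) is equivalent to

$$\Lambda_i(\phi)=(2i+1)!!\,P_i(\xi),\qquad i=0,\dots,p-1 .$$

The equation for $i=0$ only determines the constant term of $\phi$. Using $EU_i^2=1/(2i+3)$ and $EU_i^4=3/\{(2i+3)(2i+5)\}$, we find

$$[\Lambda_i(w^j)]_{i,j=1}^3=\begin{pmatrix}-2\xi&-\frac{12}5\xi&-\frac{18}7\xi-\frac{24}5\xi^3\\[2pt] 2&\frac{12}7+8\xi^2&\frac{10}7+\frac{144}7\xi^2\\[2pt] 0&-24\xi&-40\xi-48\xi^3\end{pmatrix}.$$

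The leading principal minors are $-2\xi$, $\frac{16}{35}\xi(3-35\xi^2)$ and $\frac{256}7\xi^4(21\xi^2-5)$.

For $p=4$, the coefficients of $w^2$ and $w^3$ in the solution are

$$\frac{105(87\xi^2-35)}{32(21\xi^2-5)}\qquad\text{and}\qquad\frac{525(3-7\xi^2)}{32(21\xi^2-5)} .$$

The second vanishes at $\xi^2=3/7$. There three kernels already give order four, so this is the zero of $B_3$. The formula for $B_4$ follows from

$$B_4=\Big(\frac{1+q}2\Big)^4\frac8{35}\Big\{\frac{\Lambda_4(\phi)}{945}-P_4(\xi)\Big\},\qquad \Lambda_4(w^2)=24,\qquad \Lambda_4(w^3)=\frac{360}{11}+288\xi^2 .$$

**(2) Proof of Proposition 2.** Associate with each $K$ the function

$$F(q)=\frac1{(p-1)!}\int_{-1}^q(q-z)^{p-1}K(z)\,dz .$$

Its derivatives of orders $p-1,\dots,0$ are triangular combinations of $\mu_0,\dots,\mu_{p-1}$, with nonzero constants on the diagonal. So $D_0$ is a nonzero constant times the Wronskian $W(F_1,\dots,F_p)$.

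Suppose that $D_0$ has no zero in $[0,1)$. Choose $K\in\mathcal K$ with $\mu_1(K;0)=1$ and $\mu_i(K;0)=0$ for every other $i<p$. By (F3), $K$ changes sign $p-1$ times in $(0,1)$. It is therefore not in the span of $K_1,\dots,K_{p-1}$, and $W=W(F_1,\dots,F_{p-1},F)$ has no zero in $[0,1)$.

The function $F$ has a zero of order $p-2$ at $0$. By symmetry, $\mu_i(K;1)=0$ for all $i<p$, so $F(1)=F'(1)=0$. Put

$$A=(F_2/F_1)',\qquad \psi=(F/F_1)'/A .$$

Direct integration gives $F_1=(1+q)^p/p!$ and $A=2(p-2q)/\{(p+1)(p+2)\}$, both positive on $[0,1]$. By Rolle's theorem, $\psi$ has a zero in $(0,1)$. It also vanishes at $1$, and at $0$ when $p=4$. Thus $\psi'$ has at least $p-2$ zeros in $(0,1)$.

For $p=3$ we have $W=F_1^3A^2\psi'$, which is a contradiction. For $p=4$, put $\chi=(F_3/F_1)'/A$. Then

$$\chi'=\frac{3(1-q)^2(5-2q)}{7(2-q)^2}>0\quad\text{on }[0,1),\qquad W=F_1^4A^3(\chi')^2\,(\psi'/\chi')' .$$

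By Rolle's theorem again, $W$ vanishes between two zeros of $\psi'$. ∎

**(3) Three symmetric functions without a singular point.** Choose a smooth plane curve $\zeta$ on $[0,1]$ with $\det(\zeta',\zeta'')>0$ on $[0,1)$. Let it agree to second order with $(q,q^2)$ at $q=0$, and with $(0,q^2)$ at $q=1$. Such a curve is obtained by letting the tangent angle increase from $0$ to $5\pi/2$. The tangent then takes every direction, so the endpoint can be placed anywhere by increasing the speed on suitable subintervals.

Let $G>0$ be smooth, equal to 1 near $0$ and to 2 near $1$. Put $F=G\cdot(1,\zeta)$, and let $\gamma=F'''$ on $[0,1]$, extended symmetrically to $[-1,1]$. The quadratic Taylor polynomials of $F$ at $0$ and $1$ are $\Pi_0(q)=(1,q,q^2)$ and $\Pi_1(q)=(2,0,2q^2)$. Hence

$$\tfrac12\int_{-1}^0(q-z)^2\gamma(z)\,dz=\Pi_1(-q)-\Pi_0(-q)=\Pi_0(q),$$

and Taylor's formula gives $F(q)=\frac12\int_{-1}^q(q-z)^2\gamma(z)\,dz$. As in part (2), $D_0$ is a nonzero constant times the Wronskian of $F$. That Wronskian is $G^3\det(\zeta',\zeta'')$, which is positive on $[0,1)$.

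## References

Ando, T., 1987. Totally positive matrices. Linear Algebra Appl. 90, 165–219.

Ascoli, R.G., 2018. Limitations of Richardson extrapolation for kernel density estimation. arXiv:1812.08619.

Berry, T., Sauer, T., 2017. Density estimation on manifolds with boundary. Comput. Statist. Data Anal. 107, 1–17.

Cha, K.-J., Schucany, W.R., 1998. Nonparametric kernel regression estimation near endpoints. J. Statist. Plann. Inference 66, 289–304.

Cheng, M.-Y., 2006. Choice of the bandwidth ratio in Rice's boundary modification. Manuscript, National Taiwan University.

Claeys, T., Romano, S., 2014. Biorthogonal ensembles with two-particle interactions. Nonlinearity 27, 2419–2444.

Gantmacher, F.R., Krein, M.G., 2002. Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems, revised ed. AMS Chelsea, Providence.

Gasser, Th., Müller, H.G., 1979. Kernel estimation of regression functions. In: Gasser, Th., Rosenblatt, M. (Eds.), Smoothing Techniques for Curve Estimation. Springer, Heidelberg, pp. 23–68.

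Gasser, Th., Müller, H.G., Mammitzsch, V., 1985. Kernels for nonparametric curve estimation. J. Roy. Statist. Soc. B 47, 238–252.

Gray, H.L., Schucany, W.R., 1972. The Generalized Jackknife Statistic. Marcel Dekker, New York.

Hastie, T., Loader, C., 1993. Local regression: automatic kernel carpentry (with discussion). Statist. Sci. 8, 120–143.

Jones, M.C., 1993. Simple boundary correction for kernel density estimation. Statist. Comput. 3, 135–146.

Jones, M.C., Foster, P.J., 1993. Generalized jackknifing and higher order kernels. J. Nonparametr. Statist. 3, 81–94.

Karlin, S., 1968. Total Positivity, Vol. I. Stanford University Press, Stanford.

Karlin, S., Studden, W.J., 1966. Tchebycheff Systems: With Applications in Analysis and Statistics. Interscience, New York.

Müller, H.G., 1984. Smooth optimum kernel estimators of densities, regression curves and modes. Ann. Statist. 12, 766–774.

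Müller, H.G., 1991. Smooth optimum kernel estimators near endpoints. Biometrika 78, 521–530.

Müller, H.G., Wang, J.L., 1994. Hazard rate estimation under random censoring with varying kernels and bandwidths. Biometrics 50, 61–76.

Mynbaev, K., Martins-Filho, C., 2019. Unified estimation of densities on bounded and unbounded domains. Ann. Inst. Statist. Math. 71, 853–887.

Priestley, M.B., Chao, M.T., 1972. Nonparametric function fitting. J. Roy. Statist. Soc. B 34, 385–392.

Rice, J., 1984. Boundary modification for kernel regression. Commun. Statist. A 13, 893–900.

Schucany, W.R., Sommers, J.P., 1977. Improvement of kernel type density estimators. J. Amer. Statist. Assoc. 72, 420–423.

Wand, M.P., Schucany, W.R., 1990. Gaussian-based kernels. Canad. J. Statist. 18, 197–204.
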